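\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage,enumerate}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sign}}

\title{Sparse Poisson Regression with Corrupted Counts:\\ Clipped Score Functions and the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jia, Xie and Xu proved that their penalized weighted score estimator has $\ell_1$ error of order $\lambda s/\kappa^2$, with a pre-specified $\lambda\asymp\sqrt{\log p/n}$. A single wrong count can destroy this bound. We give a convex estimator that keeps it when an adversary replaces $\sqrt{n\log p}$ counts, and this order cannot be increased under their design conditions. Under a small-ball condition we then find the local minimax error with $m\ge d=s\log(ep/s)$ corrupted counts, for an arbitrary profile of intensities, up to constant factors in the error and in $m$. The largest intensities enter through their square roots and the others through their Fisher information. The rate can exceed the sum of the clean rate and the usual contamination bias by a power of $n$.
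\end{abstract}

\section{Introduction}

Counts are commonly related to covariates by Poisson regression. Given $x_1,\dots,x_n\in\R^p$, the responses $y_1,\dots,y_n$ are independent and $y_i\sim{\rm Poisson}(\mu_i)$, where $\mu_i=e^{x_i^T\beta^*}$. We are interested in the case where $p$ may be far larger than $n$ and $\beta^*$ has at most $s$ nonzero coordinates.

For sparse linear models, the Lasso \citep{tib} attains the $\ell_1$ error $s\sqrt{\log p/n}$ under a restricted eigenvalue condition \citep{brt}, and the square-root Lasso does so without knowing the noise level \citep{bcw}. Generalized linear models were treated by \citet{vdg} and \citet{nrwy}, and minimax rates with bounded variances were found by \citet{ag}. For Poisson regression, \citet{jxx} divided each term of the score by its standard deviation. Their Theorems 3.1 and 3.6 give $\|\hat\beta-\beta^*\|_1\lesssim\lambda s/\kappa^2$ for bounded designs, provided that $\lambda s\lesssim\kappa^2$ and $p=o(e^{n^{1/5}})$. Here $\kappa^2$ is a restricted eigenvalue, and $\lambda\asymp\sqrt{\log p/n}$ is free of $\beta^*$. \citet{xie} studied the calibration of $\lambda$, and \citet{lr} recently analyzed how the signal strength affects the unpenalized likelihood estimator.

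These Poisson results require every count to follow the model. In sparse linear regression, a fraction $\epsilon$ of outliers is known to add $\epsilon$ to the minimax $\ell_2$ error \citep{gao}, and convex methods attain this up to logarithms \citep{dt,chinot}. Such additive formulas are typical \citep{cgr}. Less is known for counts. Bounded scores go back to \citet{ksc} and \citet{cr}, and \citet{ar} studied penalized versions asymptotically. The Hellinger bounds of \citet{bc} correspond to an extra error $\sqrt\epsilon$. For a bounded parameter and $n\gg p$, \citet{adks} obtained the error $\epsilon\exp\{O(\sqrt{\log(1/\epsilon)})\}$ by trimming the likelihood. To our knowledge, the minimax error with corrupted counts and unequal intensities has not been determined.

In this paper an adversary sees the sample and replaces $m$ of the counts. We first extend the bound of \citet{jxx} from $m=0$ to $m\asymp\sqrt{n\log p}$, keeping convexity and a pre-specified penalty level. Both this number and the growth condition on $s$ then become sharp. Next we show that, for regular designs and intensities at least one, the minimax $\ell_2$ error $\Delta$ is described by
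\begin{equation}\label{intro}
\frac1\Delta\asymp\frac1m\sum_{i\le m^2/d}\sqrt{\bar\mu_i}+\Big(\frac1d\sum_{i>m^2/d}\bar\mu_i\Big)^{1/2},\qquad d=s\log(ep/s)\le m .
\end{equation}
Here $\bar\mu_1\ge\bar\mu_2\ge\cdots$ are the intensities, capped at the one whose rank is of order $m$. The minimax $\ell_1$ error is of order $\sqrt s\Delta$. Intensities below one are covered by a slightly more general formula.

Section \ref{sec:method} recalls the weighted score and defines our estimators. Section \ref{sec:bounds} states the upper and lower bounds. Section \ref{sec:ex} works out two examples, and Section \ref{sec:proofs} contains all proofs.

\section{Penalized clipped score function}\label{sec:method}

\subsection{Notations}
The design is deterministic unless we say otherwise. Let $T$ be the support of $\beta^*$, with $|T|\le s$ and $1\le s\le p$, and put $d=s\log(ep/s)\ge\log(ep)$. Write $\eta_i=x_i^T\beta^*$, and let $\mu_{(1)}\ge\dots\ge\mu_{(n)}$ be the ordered intensities. Set $[z]_a=\max\{-a,\min(z,a)\}$. For $\mu>0$ and $\tau\ge1$, set
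\[
\nu(\mu)=\min(\mu,\sqrt\mu),\qquad w_\tau(\mu)=\min(\mu/\tau,\sqrt\mu),\qquad\sigma(\mu)=\min(1,\mu^{-1/2}).
\]
The letters $c,C$ denote positive absolute constants that may change between occurrences.

We observe nonnegative integers $\tilde y_1,\dots,\tilde y_n$ with $\#\{i:\tilde y_i\ne y_i\}\le m$, and call them an \emph{$m$-corruption}. The altered positions and values may depend on the design, on $\beta^*$ and on all the $y_i$.

\subsection{The weighted score function revisited}
The estimator of \citet{jxx} minimizes
\[
\frac1n\sum_{i=1}^n\big(y_ie^{-x_i^T\beta/2}+e^{x_i^T\beta/2}\big)+\lambda\|\beta\|_1 .
\]
At a minimizer, the gradient of the sum is at most $\lambda$ in sup norm. Hence the minimizer leaves every bounded set when one count, with $x_i\neq0$, tends to infinity.

The expected Hessian at $\beta^*$ is $\frac1{2n}\sum_i\sqrt{\mu_i}x_ix_i^T$, whereas the Fisher information has weights $\mu_i$. Both weights matter under corruption. If $P_\mu$ is the Poisson law with mean $\mu$, then
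\begin{equation}\label{tvkl}
{\rm TV}(P_{\mu e^u},P_\mu)\le\nu(\mu)|u|e^{|u|},\qquad{\rm KL}(P_{\mu e^u}\|P_\mu)\le\mu u^2e^{|u|}.
\end{equation}
Indeed, ${\rm TV}(P_{\mu'},P_\mu)\le\min(|\mu'-\mu|,|\sqrt{\mu'}-\sqrt\mu|)$ by coupling and by the Hellinger affinity, and the divergence equals $\mu(ue^u-e^u+1)$. So a large count carries information proportional to $\mu$, but the cost of erasing that information grows only like $\sqrt\mu$.

\subsection{Clipped score function methods for sparse Poisson regression}
Let $\mathcal T=\{1,2,4,\dots,2^p\}$ and $Z_\eta\sim{\rm Poisson}(e^\eta)$. For $\tau\in\mathcal T$, define
\[
\psi_\tau(y,\eta)=\E\big[(y-Z_\eta)/\tau\big]_1 .
\]
This function takes values in $[-1,1]$ and is nonincreasing in $\eta$. By symmetry, $\E\psi_\tau(y_i,\eta_i)=0$. For $\tau=1$ it is the probability-scale residual of \citet{sll}. At large intensities, that residual is close to a bounded function of the standardized residual used by \citet{jxx}. For large $\tau$, $\tau\psi_\tau$ is close to the likelihood residual $y-e^\eta$. Clipping and recentring this residual is the idea of \citet{ksc}.

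The clipping level is chosen from the data. Put
\[
G(\tau)=\sum_{i=1}^n\min(\mu_i/\tau^2,1),\qquad\hat G(\tau)=\sum_{i=1}^n\min(\tilde y_i/\tau^2,1).
\]
Given $K>0$, let $\hat\tau$ be the least $\tau\in\mathcal T$ with $\hat G(\tau)\le K$, or $2^p$ if there is none. Our first estimator is
\begin{equation}\label{est}
\hat\beta\in\arg\min_{\beta\in\R^p}\{f(\beta)+\lambda\|\beta\|_1\},\qquad
f(\beta)=-\frac1n\sum_{i=1}^n\int_0^{x_i^T\beta}\psi_{\hat\tau}(\tilde y_i,t)\,dt .
\end{equation}
The function $f$ is convex and bounded below, so a minimizer exists. The default choice $K=n$ gives $\hat\tau=1$. A smaller $K$ gives more weight to large counts and tolerates fewer outliers.

Our second estimator adapts regression depth \citep{rh,gao}. Let
\[
S_\tau(\beta)=\max_{\|v\|_0\le2s}\sum_{i=1}^n\sgn(x_i^Tv)\,\psi_\tau(\tilde y_i,x_i^T\beta),
\]
and let $\check\beta$ minimize, to within $1$ and over $s$-sparse vectors, the criterion
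\begin{equation}\label{depth}
\max_{\tau\in\mathcal T}\Big\{S_\tau(\beta)-C_0\sqrt{d\,\hat G(\tau)}\Big\}.
\end{equation}
Here $C_0$ is a sufficiently large absolute constant. This estimator uses $s$, but neither $m$ nor the intensities.

\section{Finite-sample and minimax bounds on the estimation error}\label{sec:bounds}

Let $|v|_*$ denote either $\|v_T\|_1/\sqrt s$ or $\|v\|_2$. Put
\[
\mathcal V=\{v:|v|_*\le1,\ \|v\|_1\le4\sqrt s\},\qquad
\Gamma=\max_{|O|\le m}\ \sup_{v\in\mathcal V}\ \sum_{i\in O}|x_i^Tv| .
\]
Thus $\Gamma$ is the largest leverage of $m$ rows. We use the following conditions.
\begin{enumerate}[(I)]
\item $\max_{i,j}|x_{ij}|\le R$, where $R\ge1$.
\item $\sum_i\mu_i\le4^p$.
\item For some $\kappa,r>0$, every $v\in\mathcal V$ with $|v|_*=1$ satisfies
\[
\frac1n\sum_{i=1}^nw_{\tau_K}(\mu_i)\,|x_i^Tv|\min\{|x_i^Tv|,\sigma(\mu_i)/r\}\ge\kappa^2 .
\]
Here $\tau_K=1$ if $K\ge n$, and otherwise $\tau_K=\max(\{1\}\cup\{\tau\in\mathcal T:G(\tau)\ge K/16\})$.
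\end{enumerate}
Condition (II) only ensures that the grid $\mathcal T$ is long enough. For small $r$, condition (III) is a restricted eigenvalue condition.

\begin{thm}\label{thm:convex}
There is an absolute constant $C_1$ with the following property. Let $\alpha\in(0,1)$, $\ell=\log(8p^2/\alpha)$, $K\ge4(m+\ell)$ and $\lambda=400R\sqrt{K\ell}/n$. Assume (I), and also (II) if $K<n$. Suppose that $\Gamma\le n\lambda\sqrt s/4$ and that (III) holds with $r=C_1\lambda\sqrt s/\kappa^2$. Then, with probability at least $1-\alpha$, for all $m$-corruptions,
\begin{equation}\label{main}
|\hat\beta-\beta^*|_*\le r,\qquad\|\hat\beta-\beta^*\|_1\le\frac{4C_1}{\kappa^2}\lambda s,\qquad|f(\hat\beta)-f(\beta^*)|\le\frac{4C_1}{\kappa^2}\lambda^2s .
\end{equation}
\end{thm}

The case $K\ge n$ takes the form of the theorem of \citet{jxx}.

\begin{cor}\label{cor:jxx}
Assume (I) and $4(m+\ell)\le n$. Use \eqref{est} with $\hat\tau=1$ and $\lambda\ge400R\sqrt{\ell/n}$. Suppose that
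\begin{equation}\label{re}
\frac1n\sum_i\nu(\mu_i)(x_i^T\delta)^2\ge\kappa^2\|\delta_T\|_2^2\quad\text{whenever }\|\delta_{T^c}\|_1\le3\|\delta_T\|_1,
\end{equation}
and that $\lambda s\le\kappa^2\sigma(\mu_{(1)})/(4C_1R)$. If $m\le n\lambda/(16R)$, in particular if $m\le25\sqrt{n\ell}$, then the last two bounds in \eqref{main} hold with probability at least $1-\alpha$.
\end{cor}

\begin{rem}
Suppose that the eigenvalue condition of \citet{jxx}, with cone constant $3$, holds with probability at least $1/2$. Taking expectations gives \eqref{re} with $\sqrt{\mu_i}$ in place of $\nu(\mu_i)$. So, for intensities bounded above and below, their hypotheses imply ours up to constants, and their restriction on $p$ is relaxed to $\log p\lesssim n$. Our constants are larger and have not been optimized. For large intensities our growth condition has the extra factor $\sigma(\mu_{(1)})$. The next result shows that corruption forces this factor.
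\end{rem}

\begin{prop}\label{prop:sharp}
Let $n=p$ and $s$ be powers of two, let the design be the Sylvester--Hadamard matrix, and let $\mu\ge1$. For $a\ge0$, the vector $\beta^a=(\log\mu)e_1+a\sum_{j\le s}e_j$ satisfies \eqref{re} with $\kappa^2=\sqrt\mu$. Take $a=m/(8n\sqrt\mu)$ if $1\le m<n/s$, and take any $a>0$ if $m\ge n/s$. For every estimator there is an $m$-corruption, at $\beta^0$ or at $\beta^a$, under which its $\ell_1$ error is at least $sa/2$ with probability at least $1/3$.
\end{prop}

Thus the rate $s\sqrt{\log p/n}/\kappa^2$ cannot survive $m\gg\sqrt{n\log p}$ under these conditions. Moreover, no finite bound is possible in this example once $ms\ge n$. For $m\asymp n\lambda$, this is the threshold $\lambda s\asymp\kappa^2\sigma(\mu)$ of Corollary \ref{cor:jxx}.

In that example, one sparse direction is seen by only $n/s$ rows. We now exclude this by a small-ball condition in the style of \citet{km}. From here on $|\cdot|_*=\|\cdot\|_2$.
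\begin{enumerate}[(I)]\setcounter{enumi}{3}
\item For some $\gamma\in(0,1]$, the rows can be ordered so that $\gamma\mu_j\le\mu_i$ for $i\le j$, and
\[
\#\{i\le k:|x_i^Tv|\ge\gamma\}\ge\gamma k-d/\gamma\qquad\text{for all }k\le n\text{ and all unit vectors }v\in\mathcal V .
\]
\end{enumerate}
For $0<t\le n$ and $D\ge1$, put $\bar\mu_i=\min(\mu_{(i)},\mu_{(\lceil t\rceil)})$ and define
\begin{equation}\label{Delta}
\frac1{\Delta(t,D)}=\min_{0\le k\le n}\Big\{\frac1t\sum_{i\le k}\nu(\bar\mu_i)+\Big(\frac1D\sum_{i>k}\bar\mu_i\Big)^{1/2}\Big\}.
\end{equation}
Set $\Delta(t,D)=\infty$ for $t>n$. The function $\Delta$ is nondecreasing in both arguments.

\begin{thm}[Upper bound]\label{thm:upper}
Assume (II) and (IV). There is a constant $C_\gamma$, depending only on $\gamma$, such that the following hold.

(i) If $r=C_\gamma\Delta(C_\gamma(m+d),d)\le1$, then with probability at least $1-1/p$, for all $m$-corruptions,
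\[
\|\check\beta-\beta^*\|_2\le r,\qquad\|\check\beta-\beta^*\|_1\le4\sqrt s\,r .
\]

(ii) Assume also (I), and put $D=R^2s\ell$. Choose $K$ with $\sqrt{KD}\ge C_\gamma(m+\Gamma+D)$, and choose $\lambda$ as in Theorem \ref{thm:convex}. If $r=C_\gamma\Delta(C_\gamma\sqrt{KD},D)\le1$, then the convex estimator $\hat\beta$ obeys the same two bounds with probability at least $1-\alpha$.
\end{thm}

Part (i) needs no upper bound on the covariates. Its proof is unchanged if the adversary also replaces the covariates of the $m$ corrupted observations. The lower bound corrupts only the counts, and needs only the following consequence of (I):
\begin{equation}\label{row}
\frac1p\sum_{j=1}^p\exp(x_{ij}^2/R^2)\le e\qquad\text{for all }i\le n .
\end{equation}

\begin{thm}[Lower bound]\label{thm:lower}
Assume \eqref{row}, $m\ge1$ and $p\ge C$. Let $\|\beta^0\|_0\le s/2$, compute $\Delta$ at $\beta^0$, and let $0<r\le cR^{-1}\min\{\Delta(m/2,d),1\}$. For every estimator $\tilde\beta$ there are an $s$-sparse $\beta^*$ with $\|\beta^*-\beta^0\|_2=r$ and an $m$-corruption such that
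\[
\PP\big(\|\tilde\beta-\beta^*\|_2\ge r/8,\ \|\tilde\beta-\beta^*\|_1\ge\sqrt s\,r/64\big)\ge1/2 .
\]
If also $Rr\le c/\log(en)$, then $\beta^*$ can be taken in
\[
\Theta=\{\beta:\|\beta\|_0\le s,\ \max_i|x_i^T(\beta-\beta^0)|\le1\}.
\]
\end{thm}

For $j=1,2$, let $\mathcal R_j$ be the infimum of the $\ell_j$ error bounds that some estimator meets with probability at least $3/4$, for every $\beta^*\in\Theta$ and every $m$-corruption. Within $\Theta$, each intensity changes by at most a factor $e$. Hence $\Delta$ changes by at most a factor $e$, and (IV) persists with $\gamma/e^2$. The two theorems therefore combine as follows.

\begin{cor}[Minimax rate]\label{cor:minimax}
Assume \eqref{row}, $p\ge C$ and $\|\beta^0\|_0\le s/2$. Let (IV) hold at $\beta^0$ and (II) throughout $\Theta$. There is $C_2$, depending only on $\gamma$ and $R$, such that, if $m\ge d$ and $C_2\Delta(C_2m,d)\le1/\log(en)$, then both $\mathcal R_2$ and $\mathcal R_1/\sqrt s$ lie between
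\[
C_2^{-1}\Delta(m/2,d)\qquad\text{and}\qquad C_2\,\Delta(C_2m,d).
\]
\end{cor}

\begin{rem}
For $t\le t'\le n$, the definition gives
\[
\Delta(t',d)\le\frac{t'\mu_{(\lceil t\rceil)}}{t\,\mu_{(\lceil t'\rceil)}}\,\Delta(t,d).
\]
So the two ends have the same order whenever the intensities of ranks $m/2$ and $C_2m$ are comparable. If all $\mu_i\ge1$ and $t\ge d$, the minimum in \eqref{Delta} is attained, up to an absolute factor, at $k=\min(n,\lceil t^2/d\rceil)$. This is the formula of \citet{holm} for interpolation between $\ell_1$ and $\ell_2$, and it yields \eqref{intro}. At $m\asymp d$ we obtain the Fisher rate $(d/\sum_i\bar\mu_i)^{1/2}$. At $m\asymp\sqrt{nd}$ we obtain the $\ell_1$ rate
\[
\frac{s\sqrt{\log(ep/s)/n}}{n^{-1}\sum_i\sqrt{\bar\mu_i}},
\]
which has the form of the bound that \citet{jxx} proved for clean data.
\end{rem}

\begin{rem}
We do not know how to compute $\check\beta$ in polynomial time, and the convex estimator loses logarithmic factors in the Gaussian example below. For $m<d$ both theorems still apply, but they match only when $\Delta(C_2d,d)\asymp\Delta(m/2,d)$.
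\end{rem}

\section{Examples}\label{sec:ex}

We first evaluate the rate for a Gaussian design, which is the design used in the simulations of \citet{jxx}.

\begin{prop}\label{prop:gauss}
Let the $x_i$ be independent $N(0,I_p)$ vectors, with $1\le m\le n\le p$ and $n\to\infty$. Let $\beta^*$ be deterministic, with $B=\|\beta^*\|_2=O(\sqrt{\log n})$. With probability tending to one, (I) holds with $R=3\sqrt{\log p}$, \eqref{row} holds with $R=4$, (II) holds, (IV) holds with an absolute $\gamma$, and $\Gamma\le C(m\sqrt{\log(en/m)}+d)$. Moreover, with probability tending to one:

(i) If $B=O(1)$ and $t\le n/8$, then $\Delta(t,D)\asymp\sqrt{D/n}+t/n$.

(ii) Let $B=\theta\sqrt{2\log n}$, $D=n^{a+o(1)}$ and $t=n^{b+o(1)}\ge D$, where $\theta>0$ and $0\le a\le b<1$. Put $z_0=\sqrt{\max(1+a-2b,0)}$. Then $\Delta(t,D)=n^{-E+o(1)}$, where
\[
E=\begin{cases}
(1-a+\theta^2)/2,&\theta\le z_0,\\
\theta z_0+b-a,&z_0\le\theta\le2z_0,\\
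1-b+\theta^2/4,&2z_0\le\theta\le2\sqrt{1-b},\\
\theta\sqrt{1-b},&\theta\ge2\sqrt{1-b}.
\end{cases}
\]
\end{prop}

Write $\epsilon=m/n$. For bounded $B$, the $\ell_2$ error of $\check\beta$ is $O(\sqrt{d/n}+\epsilon)$. With a suitable $K$, that of $\hat\beta$ is $O(\sqrt{s/n}\log p+\epsilon\sqrt{\log(e/\epsilon)})$. Each statement holds as long as its bound is below a small constant, and each improves the dependence on $\epsilon$ in \citet{adks}.

In case (ii), with $d=n^{a+o(1)}$ and $m=n^{b+o(1)}\ge d$, the minimax error is $n^{-E+o(1)}$. The convex estimator attains this exponent when $\log p=n^{o(1)}$. The first line is the clean rate $e^{-B^2/4}\sqrt{d/n}$, and the third is the bias $\epsilon e^{-B^2/8}$. In the interior of the second range, the error exceeds their sum by a power of $n$.

Both of our estimators need one input to be optimal: $s$ for $\check\beta$, and $K$ for $\hat\beta$. The second example shows that some such input is necessary.

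\begin{prop}\label{prop:adapt}
For large $n=p$ there are a design, a $1$-sparse vector $\beta^0$ and a set $\mathcal B$ of $(\lfloor n^{1/4}\rfloor+1)$-sparse vectors with the following properties. Theorem \ref{thm:upper}(i) gives the $\ell_2$ error $O(n^{-11/2}\sqrt{\log n})$ at $\beta^0$ with $m=\lfloor\sqrt n\rfloor$, and $O(n^{-10})$ on $\mathcal B$ with $m=0$. Yet every single estimator has error at least $cn^{1/16}n^{-11/2}$, with probability at least $1/3$, in one of these two situations.
\end{prop}

\section{Proofs}\label{sec:proofs}

We begin with two facts about Poisson variables.

\begin{lem}\label{lem:score}
Let $Y\sim{\rm Poisson}(\mu)$, $\mu=e^\eta$ and $\tau\in\mathcal T$. There is an absolute $c_1>0$ such that
\[
-\sgn(t)\,\E\psi_\tau(Y,\eta+t)\ge c_1w_\tau(\mu)|t|\qquad\text{for }|t|\le\sigma(\mu).
\]
Also, $L=\sup_{|t|\le\sigma(\mu)}|\psi_\tau(Y,\eta+t)|$ satisfies $L\le1$ and $\E L^2\le14\min(\mu/\tau^2,1)$.
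\end{lem}

\begin{proof}
Let $\mu'=\mu e^t$, and let $Z\sim{\rm Poisson}(\mu')$ be independent of $Y$. Then $\mu/e\le\mu'\le e\mu$ and $(\mu'-\mu)^2\le3\mu$. The function $g(t)=-\E\psi_\tau(Y,\eta+t)$ vanishes at $0$. Since $\frac{d}{d\mu'}\E h(Z)=\E\{h(Z+1)-h(Z)\}$ for bounded $h$,
\[
g'(t)=\frac{\mu'}\tau\,\PP(-\tau\le Z-Y\le\tau-1).
\]
If $\mu\le1$, the probability is at least $\PP(Y=Z=0)\ge e^{-1-e}$.

If $\mu>1$, the interval $[\mu,\mu+\sqrt\mu]$ contains $N\ge\sqrt\mu/2$ integers. For each such integer $k$, the bounds $k!\le e\sqrt k(k/e)^k$ and $\log z\le z-1$ give
\[
\PP(Z=k)\ge(e\sqrt k)^{-1}\exp\{-(k-\mu')^2/\mu'\}\ge c/\sqrt\mu .
\]
The same holds for $Y$. At least $N\min(\tau,N)$ ordered pairs of these integers differ by at most $\tau-1$. So the probability is at least $c\min(\tau/\sqrt\mu,1)$. In both cases $g'(t)\ge c_1w_\tau(\mu)$.

By monotonicity, the supremum defining $L$ is attained at an endpoint. At each endpoint, Jensen's inequality gives $\E\psi_\tau^2\le\E(Y-Z)^2/\tau^2\le(1+e+3)\mu/\tau^2\le7\mu/\tau^2$.
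\end{proof}

\begin{lem}\label{lem:G}
For $z>0$, with probability at least $1-2(p+1)e^{-z}$, all $\tau\in\mathcal T$ and all $m$-corruptions satisfy
\[
G(\tau)/3-z-m\le\hat G(\tau)\le2G(\tau)+z+m .
\]
\end{lem}

\begin{proof}
Let $W=\sum_i\min(y_i/\tau^2,1)$, so that $|W-\hat G(\tau)|\le m$. By concavity, $\E W\le G(\tau)$. Since $\min(y/\tau^2,1)\ge1-(1-\tau^{-2})^y$ for integers $y\ge0$, we also have $\E W\ge\sum_i(1-e^{-\mu_i/\tau^2})\ge(1-e^{-1})G(\tau)$. The summands of $W$ lie in $[0,1]$, so
\[
\E e^W\le e^{(e-1)\E W}\le e^{2G(\tau)},\qquad\E e^{-W}\le e^{-(1-1/e)\E W}\le e^{-G(\tau)/3}.
\]
Apply Markov's inequality and a union bound.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:convex}.}
We combine contraction with localization by convexity, as in \citet{vdg}.

We first show that, on the event of Lemma \ref{lem:G} with $z=\ell$,
\begin{equation}\label{tauhat}
G(\hat\tau)\le4K,\qquad\hat\tau\le\tau_K .
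\end{equation}
This is immediate if $K\ge n$. Otherwise, (II) gives $G(2^p)\le1$, and so $\hat G(2^p)\le2+K/4\le K$. Hence $\hat G(\hat\tau)\le K$ and $G(\hat\tau)\le15K/4$. If $\hat\tau>1$, then $\hat G(\hat\tau/2)>K$, whence $G(\hat\tau)\ge G(\hat\tau/2)/4\ge3K/32\ge K/16$. This proves \eqref{tauhat}.

Put $M=4\sqrt s\,r$ and $\sigma_i=\sigma(\mu_i)$. Fix $\tau\in\mathcal T$ with $G(\tau)\le4K$, and define
\[
\phi_i(u)=-\int_0^u\psi_\tau(y_i,\eta_i+[t]_{\sigma_i})\,dt,\qquad
U=\sup_{\|\delta\|_1\le M}\Big|\sum_i(\phi_i-\E\phi_i)(x_i^T\delta)\Big| .
\]
By monotonicity of $\psi_\tau$, the increment of the $i$th clean loss from $\eta_i$ to $\eta_i+u$ is at least $\phi_i(u)$. By Lemma \ref{lem:score},
\[
\E\phi_i(u)\ge\tfrac12c_1w_\tau(\mu_i)|u|\min(|u|,\sigma_i),
\]
and $\phi_i$ is $L_i$-Lipschitz, where $L_i\le1$ and $\sum_i\E L_i^2\le56K$.

Let $\varepsilon_i$ be independent random signs. The contraction inequality \citep[Theorem 4.12]{lt} states that
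\[
\E F\Big(\frac12\sup_{a\in\mathcal A}\Big|\sum_i\varepsilon_i\varphi_i(a_i)\Big|\Big)\le\E F\Big(\sup_{a\in\mathcal A}\Big|\sum_i\varepsilon_ia_i\Big|\Big)
\]
for bounded $\mathcal A\subset\R^n$, convex increasing $F\ge0$, and $1$-Lipschitz $\varphi_i$ vanishing at $0$. Symmetrize, and apply it given the $y_i$ with $a_i=L_ix_i^T\delta$. Since $\cosh z\le1+0.55z^2$ on $[-1,1]$, we obtain for $0<\theta\le1$
\[
\E\exp\Big(\frac{\theta U}{4MR}\Big)\le\E\exp\Big(\frac\theta R\Big\|\sum_i\varepsilon_iL_ix_i\Big\|_\infty\Big)\le2p\prod_i\E\cosh(\theta L_i)\le2pe^{31K\theta^2}.
\]
Take $\theta=\sqrt{\ell/(31K)}$. Then $U\le48MR\sqrt{K\ell}\le n\lambda M/8$, except with probability $2pe^{-\ell}$. After a union bound over $\tau$, and counting the event of Lemma \ref{lem:G}, the total failure probability is at most $2(p+1)^2e^{-\ell}\le\alpha$.

Work outside this failure event, and let $\delta\in r\mathcal V$. The corruption changes $f(\beta^*+\delta)-f(\beta^*)$, at the fixed level $\hat\tau$, by at most $2r\Gamma/n\le\lambda M/8$. Also $w_{\hat\tau}\ge w_{\tau_K}$ by \eqref{tauhat}. Therefore
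\begin{equation}\label{basic}
f(\beta^*+\delta)-f(\beta^*)\ge\frac{c_1}2Q(\delta)-\frac{\lambda M}4,\qquad
Q(\delta)=\frac1n\sum_iw_{\tau_K}(\mu_i)|x_i^T\delta|\min(|x_i^T\delta|,\sigma_i).
\end{equation}

Suppose that $\hat\beta-\beta^*\notin r\mathcal V$. Shrink this vector to a multiple $\delta$ with $\max(\|\delta\|_1,4\sqrt s|\delta|_*)=M$. By convexity, the penalized objective at $\beta^*+\delta$ is at most its value at $\beta^*$. Since $\|\delta_T\|_1\le\sqrt s|\delta|_*\le M/4$,
\[
\frac{c_1}2Q(\delta)\le\frac{\lambda M}4+\lambda(2\|\delta_T\|_1-\|\delta\|_1)\le\lambda\Big(\frac{3M}4-\|\delta\|_1\Big).
\]
As $Q\ge0$, we cannot have $\|\delta\|_1=M$. So $|\delta|_*=r$, and (III) gives $c_1\kappa^2r^2/2\le3\lambda\sqrt s\,r$. This is false for $C_1=7/c_1$.

Hence $\hat\beta-\beta^*\in r\mathcal V$, which gives the first two bounds. Finally, $f(\hat\beta)-f(\beta^*)$ is at most $\lambda M$ by optimality, and at least $-\lambda M/4$ by \eqref{basic}.\qed

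\medskip\noindent\textbf{Proof of Corollary \ref{cor:jxx}.}
Define $K\ge n$ by $\lambda=400R\sqrt{K\ell}/n$, and take $|v|_*=\|v_T\|_1/\sqrt s$. Every $v\in\mathcal V$ has $|x_i^Tv|\le4R\sqrt s$. Hence $\Gamma\le4mR\sqrt s\le n\lambda\sqrt s/4$. The growth condition gives $|x_i^Tv|\le\sigma(\mu_i)/r$. If $|v|_*=1$, then $v$ lies in the cone of \eqref{re} and $\|v_T\|_2\ge1$. Since $w_1=\nu$, condition (III) follows.\qed

\medskip\noindent\textbf{Proof of Proposition \ref{prop:sharp}.}
The columns are orthogonal with entries $\pm1$, and the first consists of ones. The first $s$ columns add up to $s$ on $n/s$ rows and to $0$ on the rest. Thus all intensities are at least $\mu$, which gives \eqref{re}, and the laws at $\beta^0$ and $\beta^a$ differ in only $n/s$ rows.

Couple the two samples maximally, row by row. If $m\ge n/s$, they always differ in at most $m$ places. Otherwise $sa\le1/8$, and the expected number of differences is at most $(n/s)\sqrt\mu(e^{sa/2}-1)\le m/8$. In both cases, with probability at least $7/8$, the adversary can turn the sample at $\beta^a$ into the sample at $\beta^0$. On that event, one of the two $\ell_1$ errors is at least $sa/2$.\qed

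\medskip
The next lemma connects the clipping level with \eqref{Delta}.

\begin{lem}\label{lem:key}
Assume (IV). Let $A\ge64/\gamma^2$, $D\ge d$, $q\ge AD$ and $K=q^2/D$. Suppose that $\rho=A\Delta(Aq/64,D)\le1$. Let $\tau\in\mathcal T$ satisfy $\tau=1$ or $G(\tau)\ge K/16$, and put $h(\mu)=w_\tau(\mu)\min\{\rho,\sigma(\mu)\}$. Then every unit vector $v\in\mathcal V$ satisfies
\[
\sum_{i:\,|x_i^Tv|\ge\gamma}h(\mu_i)\ge\gamma^2Aq/128 .
\]
\end{lem}

\begin{proof}
We have $h(\mu)=\min(\rho\mu/\tau,\rho\sqrt\mu,\sqrt\mu/\tau,1)$. So $h\le1$, $h$ is nondecreasing, and $h(\gamma\mu)\ge\gamma h(\mu)$.

Put $t=Aq/64$, so that $q\le t\le K/64$. Let $\bar\mu_i$ be as in \eqref{Delta}, and let $\bar G=\sum_i\min(\bar\mu_i/\tau^2,1)$. Capping changes fewer than $t$ intensities. Hence $\bar G\ge K/16-t\ge K/32$ whenever $\tau>1$. We claim that
\begin{equation}\label{claim}
\sum_ih(\bar\mu_i)\ge t .
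\end{equation}

Suppose first that $\rho\le\sigma(\bar\mu_1)$. Then the sum equals $\rho J$, where $J=\sum_iw_\tau(\bar\mu_i)$. If $\tau=1$, the choice $k=n$ in \eqref{Delta} gives $1/\Delta(t,D)\le J/q$. If $\tau>1$, choose $k=\#\{i:\bar\mu_i>\tau^2\}$. Then $\sum_{i\le k}\nu(\bar\mu_i)\le J$ and $\tau\bar G\le J$. It follows that
\[
\sum_{i>k}\bar\mu_i\le\tau^2\bar G\le J^2/\bar G\le32J^2/K,
\]
and so $1/\Delta(t,D)\le(1+\sqrt{32})J/q$. In both cases $\rho J\ge Aq/7\ge t$.

Suppose next that $\rho>\sigma(\bar\mu_1)$, so that $\bar\mu_1>1$. If $\tau^2\le\bar\mu_1$, the first $\lceil t\rceil$ terms in \eqref{claim} equal $1$. Otherwise $\tau>1$ and $h(\bar\mu_i)\ge\bar\mu_i\sigma(\bar\mu_1)/\tau\ge\bar\mu_i/\tau^2$. The sum is then at least $\bar G\ge t$. This proves \eqref{claim}.

Now order the rows as in (IV), and set $h_j=\min_{i\le j}h(\mu_i)$. This sequence is nonincreasing, and $\gamma h(\mu_j)\le h_j\le h(\mu_j)\le1$. Summation by parts gives
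\[
\sum_{j:\,|x_j^Tv|\ge\gamma}h_j\ge\gamma\sum_jh_j-d/\gamma\ge\gamma^2t-d/\gamma\ge\gamma^2t/2 .
\]
The last step uses $d\le q/A$ and $A\ge64/\gamma^2$.
\end{proof}

\begin{lem}\label{lem:vc}
Let $\mathcal H$ consist of the sets $\{i:x_i^Tv>b\}$, with $\|v\|_0\le2s$ and $b\in\R$. Let the $\xi_i$ be independent, with $|\xi_i|\le1$ and $\sum_i\E\xi_i^2\le V$. With probability at least $1-e^{-4d}$,
\[
W:=\max_{H\in\mathcal H}\Big|\sum_{i\in H}(\xi_i-\E\xi_i)\Big|\le C(\sqrt{dV}+d).
\]
\end{lem}

\begin{proof}
If $\mathcal H$ shatters $j\ge2s+1$ points, Sauer's lemma on each support gives $2^j\le(ep/s)^{2s}\{ej/(2s+1)\}^{2s+1}$. So the VC dimension is at most $Cd$. The covering numbers of $\mathcal H$ at radius $\epsilon<1$ are then at most $(C/\epsilon)^{Cd}$ in $L_2$ of any probability measure \citep[Theorem 2.6.4]{vw}.

Symmetrize, and apply Dudley's entropy bound given $\xi$, with the measure proportional to $\xi_i^2$. This gives $\E W\le C\sqrt d\,\E\|\xi\|_2\le C\sqrt{dV}$. Talagrand's inequality for independent bounded summands \citep{massart} gives $W\le2\E W+C(\sqrt{Vz}+z)$ with probability at least $1-e^{-z}$. Take $z=4d$.
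\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:upper}.}
Let $A\ge64/\gamma^2$ be a large constant depending only on $\gamma$.

(i) Apply Lemma \ref{lem:G} with $z=4d$. For each $\tau\in\mathcal T$, apply Lemma \ref{lem:vc} to the centred variables $\psi_\tau(y_i,\eta_i)$, with $V=14G(\tau)$. A corruption changes $S_\tau$ by at most $2m$. Hence, for all $\tau$,
\[
S_\tau(\beta^*)\le C(\sqrt{dG(\tau)}+d)+2m\le C_0\sqrt{d\hat G(\tau)}+C(m+d).
\]
This fixes $C_0$. Comparing the criterion \eqref{depth} at $\check\beta$ and at $\beta^*$, and using Lemma \ref{lem:G} again, we get
\[
S_\tau(\check\beta)\le C(\sqrt{dG(\tau)}+m+d)\qquad\text{for all }\tau\in\mathcal T .
\]
Let $q=A(m+d)$ and $K=q^2/d$. Let $\tau$ be the least element of $\mathcal T$ with $G(\tau)\le K$, which exists by (II). Either $\tau=1$ or $G(\tau)\ge K/4$. Moreover, $S_\tau(\check\beta)\le Cq$.

Take $\rho$ and $h$ from Lemma \ref{lem:key} with $D=d$. For large $C_\gamma$, the hypothesis ensures $\rho\le1$. Put $t_i=\min\{\rho,\sigma(\mu_i)\}$, and apply Lemma \ref{lem:vc} also to the two sequences $\psi_\tau(y_i,\eta_i\pm t_i)$. The total failure probability is at most $(3p+5)e^{-4d}\le1/p$.

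Let $\delta=\check\beta-\beta^*$ and $u_i=x_i^T\delta$. By monotonicity,
\[
-\sgn(u_i)\psi_\tau(y_i,\eta_i+u_i)\ge
\begin{cases}
-\sgn(u_i)\psi_\tau(y_i,\eta_i+\sgn(u_i)t_i),&|u_i|\ge\rho,\\
-\sgn(u_i)\psi_\tau(y_i,\eta_i),&|u_i|<\rho .
\end{cases}
\]
Split the indices with $u_i\ne0$ into four sets, by the sign of $u_i$ and by whether $|u_i|\ge\rho$. Each is a member of $\mathcal H$ or a difference of two nested members. On each set, the right side comes from one of the three fixed sequences treated above. We may therefore replace its terms by their means at a total cost of $Cq$. Taking $v=-\delta$ in $S_\tau$ and using Lemma \ref{lem:score}, we find
\[
Cq\ge S_\tau(\check\beta)\ge c_1\sum_{i:\,|u_i|\ge\rho}h(\mu_i)-Cq-2m .
\]
The vector $\delta$ is $2s$-sparse. If $\|\delta\|_2>\rho/\gamma$, then Lemma \ref{lem:key} bounds the sum below by $\gamma^2Aq/128$. This is impossible for large $A$. So $\|\delta\|_2\le\rho/\gamma$ and $\|\delta\|_1\le\sqrt{2s}\rho/\gamma$, and the monotonicity of $\Delta$ gives (i).

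(ii) Put $q=\sqrt{KD}\ge A(m+\Gamma+D)$. Then $n\lambda\sqrt s=400q\ge4\Gamma$ and $K\ge Aq\ge4(m+\ell)$. Apply Lemma \ref{lem:key} with $\tau=\tau_K$, and let $r'=\rho/\gamma$. At radius $r'$, the left side of (III) is at least
\[
\frac\gamma{nr'}\sum_{i:\,|x_i^Tv|\ge\gamma}h(\mu_i)\ge\frac{\gamma^3Aq}{128nr'}\ge\frac{C_1\lambda\sqrt s}{r'}
\]
for large $A$. Theorem \ref{thm:convex} thus applies with $\kappa^2=C_1\lambda\sqrt s/r'$, and $r'\le r$ for large $C_\gamma$.\qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:lower}.}
The adversary erases the signal on the rows of high intensity, and Fano's inequality handles the other rows.

Let $s'=\lceil s/2\rceil$, $N=\lfloor p/s'\rfloor$ and $a=r/\sqrt{s'}$. Take $s'$ disjoint groups of $N$ coordinates. Independently in each group, choose a uniform coordinate and give it the value $\pm a$ with a uniform sign. Call the resulting vector $\delta$, and put $\beta^*=\beta^0+\delta$ and $u_i=x_i^T\delta$.

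We have $\cosh(z/\sqrt{s'})-1\le(e^{z^2}-1)/(2s')$ and $p\le2Ns'$. So \eqref{row} gives
\[
\E e^{\pm u_i/(Rr)}\le\exp\Big\{\frac1N\sum_j\Big(\cosh\frac{x_{ij}}{R\sqrt{s'}}-1\Big)\Big\}\le e^2 .
\]
Since $Rr\le1/4$, it follows that
\begin{equation}\label{mom}
\E|u_i|e^{|u_i|}\le CRr,\qquad\E u_i^2e^{|u_i|}\le CR^2r^2,\qquad\PP(\beta^*\notin\Theta)\le2e^2ne^{-1/(Rr)}.
\end{equation}

Order the rows by decreasing intensity $\mu_i^0$ at $\beta^0$. Put $t=m/2$ and $\Delta=\Delta(t,d)$, and let $k$ attain the minimum in \eqref{Delta}. Let $I=\{i:i\le k\text{ or }i<\lceil t\rceil\}$. Given $\delta$, couple $y_i$ maximally with $y_i'\sim{\rm Poisson}(\mu_i^0)$, independently for $i\in I$. Set $y_i'=y_i$ for $i\notin I$.

There are fewer than $t$ rows with $i<\lceil t\rceil$, and all other rows have $\mu_i^0=\bar\mu_i$. By \eqref{tvkl} and \eqref{mom}, the expected number of changes on these other rows is at most
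\[
CRr\sum_{i\le k}\nu(\bar\mu_i)\le CRrt/\Delta\le t/10 .
\]
So $y'$ differs from $y$ in at most $m$ places with probability at least $9/10$. The adversary reports $y'$ in that case, and $y$ otherwise.

Comparing with the product law at $\beta^0$, we bound the mutual information between $\delta$ and $y'$ by
\[
\mathcal I\le CR^2r^2\sum_{i\notin I}\mu_i^0\le CR^2r^2d/\Delta^2\le d/80 .
\]
In each group, decode $\tilde\beta(y')-\beta^0$ to the nearest of the $2N$ possible patterns in $\ell_2$. Let $\mathcal E$ be the event that at least $15s'/16$ groups are decoded correctly. If $\delta$ and $y'$ were independent, the number of correct groups would be binomial with parameters $s'$ and $1/(2N)$. The binary entropy of $1/16$ is below $1/4$, so Chernoff's bound would give $\mathcal E$ a probability
\[
\pi_0\le\exp\big[-s'\{\tfrac{15}{16}\log(2N)-\tfrac14\}\big]\le(2N)^{-s'/2}\le e^{-d/10}.
\]
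Fano's inequality, $\PP(\mathcal E)\le(\mathcal I+\log2)/\log(1/\pi_0)$, now gives $\PP(\mathcal E)\le1/4$ for $p\ge C$.

A wrongly decoded group has error at least $a/2$ in both norms. Off $\mathcal E$, the $\ell_2$ error is therefore at least $r/8$, and the $\ell_1$ error is at least $as'/32\ge\sqrt s\,r/64$. For the reported data, this happens with probability at least $3/4-1/10$. If $Rr\le c/\log(en)$, requiring $\beta^*\in\Theta$ costs at most a further $1/10$, by \eqref{mom}. Some value of $\delta$ thus has the required property.\qed

\medskip\noindent\textbf{Proof of Proposition \ref{prop:gauss}.}
Conditions (I) and (II) follow from Gaussian tail bounds. The variable $e^{x_{ij}^2/16}$ has mean below $2$ and a finite fourth moment. So each row violates \eqref{row} with probability $O(p^{-2})$.

For $g\sim N(0,I_p)$ we have $\E\sup_{v\in\mathcal V}g^Tv\le C\sqrt d$, since the supremum is at most five times the $\ell_2$ norm of the $s$ largest coordinates of $|g|$. Apply Gaussian concentration to $\sum_{i\in O}\pm x_i$, with a union bound over at most $(2en/m)^m$ choices of sets and signs. This gives $\Gamma\le C(\sqrt{md}+m\sqrt{\log(en/m)})$.

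For (IV), write $\beta^*=Bu$ with $\|u\|_2=1$. Condition on $z_i=x_i^Tu$, and order the rows by decreasing $z_i$. With probability tending to one, $1/2\le z_i\le2\sqrt{\log n}$ for all $i\le n/4$. For a unit vector $v$, the conditional law of $x_i^Tv$ is $N(z_iu^Tv,1-(u^Tv)^2)$. Considering $|u^Tv|\ge1/2$ and $|u^Tv|<1/2$ separately shows that $\PP(|x_i^Tv|\ge1/4)\ge1/2$ for these rows.

Let $\chi$ be an $8$-Lipschitz function with $1\{|z|\ge1/4\}\le\chi(z)\le1\{|z|\ge1/8\}$. For $k\le n/4$, symmetrization and contraction give
\[
\E\sup_{v\in\mathcal V}\Big|\sum_{i\le k}\{\chi(x_i^Tv)-\E\chi(x_i^Tv)\}\Big|\le C(\sqrt{kd}+\sqrt{k\log n})\le C\sqrt{kd}.
\]
By the bounded differences inequality, the supremum exceeds its mean by $\sqrt{k\log n}$ with probability at most $n^{-2}$. Hence, for all $k\le n/4$ and all unit $v\in\mathcal V$, at least $k/2-C\sqrt{kd}\ge k/4-Cd$ of the first $k$ rows have $|x_i^Tv|\ge1/8$. For larger $k$, use the first $\lfloor n/4\rfloor$ rows. This proves (IV).

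It remains to evaluate $\Delta$. Let $i\ge t$ and $\mu_{(i)}\ge1$. Treating $k\ge i/2$ and $k<i/2$ separately in \eqref{Delta} gives, for any design,
\begin{equation}\label{level}
1/\Delta(t,D)\ge\tfrac12\sqrt{\mu_{(i)}}\min(i/t,\sqrt{i/D}).
\end{equation}
For (i), take $i=\lfloor n/4\rfloor$. The reverse bound follows from $k\in\{0,n\}$ and $\sum_i\mu_i=O(n)$.

For (ii), let $H$ be the maximum of the right side of \eqref{level} over $t\le i\le n/4$. By monotonicity, $\sqrt{\bar\mu_i}\min(i/t,\sqrt{i/D})\le CH$ for all $i\le n$. Taking $k=\min(n,\lceil t^2/D\rceil)$ in \eqref{Delta} and summing two harmonic series gives
\[
H\le1/\Delta(t,D)\le CH\log n .
\]
The Gaussian order statistics satisfy $z_i=\sqrt{2\log(n/i)}+o(\sqrt{\log n})$ uniformly in $i\le n/4$, with probability tending to one. Writing $i=n^{1-z^2}$, we get $H=n^{E+o(1)}$, where
\[
E=\max_{0\le z\le\sqrt{1-b}}\Big\{\theta z+\min\Big(\frac{1-a-z^2}2,\ 1-b-z^2\Big)\Big\}.
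\]
The objective is concave. Its maximizer in the four ranges is $\theta$, $z_0$, $\theta/2$ and $\sqrt{1-b}$, respectively.\qed

\medskip\noindent\textbf{Proof of Proposition \ref{prop:adapt}.}
Let $m=\lfloor\sqrt n\rfloor$, $k=\lfloor n^{1/4}\rfloor$ and $\mu=n^{10}$. Let the first column equal $2$ on the first $m$ rows and $1$ elsewhere, and draw the other entries independently from $N(0,1)$. Put $\beta^0=(\log\mu)e_1$. Let $\mathcal B$ consist of the vectors $\beta^0+a\zeta$, where $\zeta$ is a sign vector on the coordinates $2,\dots,k+1$ and $a^2=1/(4\mu n\sqrt k)$.

Fix a realization with three properties, each of which has probability tending to one. First, $|ax_i^T\zeta|\le n^{-5}$ for all $i$ and $\zeta$. Second, the Gram matrix of the columns $2,\dots,k+1$ has norm at most $2n$. Third, (IV) holds at $\beta^0$ for $s=1$ and on $\mathcal B$ for $s=k+1$. The third follows from the preceding proof with $z_i\in\{1,2\}$. The two upper bounds now follow from \eqref{level} with $i=n$ and with $i=m$.

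Consider the last $n-m$ counts, under $\beta^0$ and under the uniform mixture over $\mathcal B$. For independent $\zeta,\zeta'$, put $u_i=ax_i^T\zeta$ and $u_i'=ax_i^T\zeta'$. The chi-square divergence of the mixture satisfies
\[
1+\chi^2=\E\exp\Big\{\mu\sum_{i>m}(e^{u_i}-1)(e^{u_i'}-1)\Big\}=(1+o(1))\,\E e^{\zeta^TW\zeta'},
\]
where $W$ is a $k\times k$ matrix of norm at most $2n\mu a^2=1/(2\sqrt k)$. Since $\E e^{\zeta^TW\zeta'}\le\E e^{\|W\zeta'\|_2^2/2}\le e^{1/8}$, the total variation distance is at most $1/5$ for large $n$.

At $\beta^0$, let the adversary redraw the first $m$ counts from their conditional law, under the mixture, given the others. The reported sample is then within total variation $1/5$ of the clean mixture. Every point of $\mathcal B$ is at distance $a\sqrt k=\frac12k^{1/4}n^{-11/2}$ from $\beta^0$. So, in one of the two situations, the error is at least half this distance with probability at least $2/5$.\qed

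\end{document}
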